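# DICOD on Signals and Images: A Size-Independent Convergence Rate and a Sharp Interference Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we strengthen the convergence theorem of DICOD, the distributed greedy coordinate descent of Moreau, Oudre and Vayatis for convolutional sparse coding. Their theorem is qualitative and one-dimensional. We prove that, for signals and images, the excess cost per sample after $t$ rounds is $O(S/t)$, where $S$ is the number of positions held by one core. The constant does not depend on the size of the data or on the number of cores, no strong convexity is needed, and the rate is tight. Communication delays and interferences of any order are allowed below a threshold, which we determine exactly. A variant with acknowledgements meets the required condition for every dictionary. As a consequence, the quadratic speedup of DICOD holds in time to accuracy, with a number of cores up to a constant fraction of the data size.

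## 1. Greedy Sparse Coding of Large Signals and Images

Convolutional sparse coding describes a recording as a sparse combination of shifted copies of a few short patterns. Greedy coordinate descent (CD) suits this problem because each update changes the residual on a single window (Kavukcuoglu et al., 2010). In DICOD (Moreau et al., 2018), each of $M$ cores runs greedy CD on its own segment and reports border updates to its neighbors.

Moreau et al. state that DICOD converges in dimension one under three hypotheses:

- **H1:** patterns at different positions have normalized correlation below one in absolute value.
- **H2:** all cores are updated regularly.
- **H3:** a message takes less time than an update.

Their proof treats interferences as isolated pairs, and they leave grids of cores on images open. Their speedup theorem counts updates, assumed to be uniformly spread, and does not bound the error. Moreau and Gramfort (2019) handle images with soft-locks, which reject an update when a larger one is available nearby. Their speedup analysis also counts updates.

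To our knowledge, no error bound shows that these methods can solve a larger problem in the same time when given proportionally more cores. General bounds for greedy CD involve the squared $\ell_1$ distance to a solution, which grows quadratically with the size of the data.

In the present paper, we prove such a bound. On a domain $\Omega$ of dimension one or two, DICOD satisfies
$$E(z(t))-E^*\le C\,\frac{|\Omega|^2}{M\,t}.$$
This is a factor $M$ below the bound available for parallel greedy CD (Scherrer et al., 2012), which also requires synchronous updates. The bound holds locally too, and in dimension one it gives uniform convergence of the reconstruction at a speed independent of the signal length.

Section 2 describes the algorithms and discusses related work. Section 3 gives the convergence and speedup results. Section 4 shows that the rate and the interference condition cannot be improved. Complete proofs are in the appendices.

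## 2. Asynchronous Convolutional Coordinate Descent

**Notations.** Positions are points $\omega\in\mathbb Z^d$, with sup norm $|\omega|$. Euclidean norms are written $\|\cdot\|$. The $K$ nonzero patterns $\boldsymbol D_k$ are supported on $\{0,\dots,W-1\}^d$ and take values in $\mathbb R^P$. The domain $\Omega$ is a grid of $M$ cubes $\Omega_m$ of side $\ell\ge2W$, one per core, and $S=\ell^d=|\Omega|/M$. The signal $X$ vanishes outside $\Omega+\{0,\dots,W-1\}^d$. A coordinate is a pair $i=(k,\omega_i)$ with $\omega_i\in\Omega$, and $\mathbf 1_i$ is the corresponding basis vector.

### 2.1 Coordinate Updates

**Normalization.** The cost to minimize is $\frac12\|X-\sum_kZ_k*\boldsymbol D_k\|^2+\lambda\sum_k\|Z_k\|_1$, with $\lambda>0$. We multiply $Z_k$ by $\|\boldsymbol D_k\|$ and measure all amplitudes in units of $\lambda/\max_k\|\boldsymbol D_k\|$. The cost becomes
$$E(z)=\tfrac12\|X-Az\|^2+\sum_i\lambda_i|z_i|,\qquad 1\le\lambda_i\le1/\nu .$$
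The columns of $A$ are the shifted patterns, scaled to unit norm, and $\nu=\min_k\|\boldsymbol D_k\|/\max_k\|\boldsymbol D_k\|$. Let $B$ bound $\|X[\omega]\|$ for all $\omega$, in these units. We write $G=A^\top A$, and let $\mu$ be the largest $|G_{ij}|$ with $i$ and $j$ on different cores.

**Steps.** Set $r=X-Az$ and $u=A^\top r$. The step proposed for coordinate $i$ is
$$\delta_i(z)=\mathrm{Sh}(z_i+\gamma_iu_i,\ \gamma_i\lambda_i)-z_i,\qquad \mathrm{Sh}(x,\lambda)=\mathrm{sign}(x)\max(|x|-\lambda,0).$$
DICOD minimizes exactly along a coordinate, which corresponds to $\gamma_i=1$. Values $\gamma_i<1$ are needed only in Section 2.3. In all cases,
$$u_i-\delta_i/\gamma_i\in\lambda_i\,\partial|\cdot|(z_i+\delta_i).\tag{1}$$

**Local excess cost.** All minimizers $z^*$ share the same $r^*$ and $u^*$, with $|u_i^*|\le\lambda_i$ and $u_i^*z_i^*=\lambda_i|z_i^*|$. Define
$$e=r-r^*,\qquad h_i=\lambda_i|z_i|-u_i^*z_i\ge0,\qquad g_z(\omega)=\tfrac12\|e[\omega]\|^2+\sum_{i:\,\omega_i=\omega}h_i .$$
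Expanding the square gives $E(z)-E^*=\sum_\omega g_z(\omega)$, where $E^*=\min E$.

### 2.2 Executions of DICOD

**Iterations.** We start from $z^0=0$ and number the iterations of all cores in the order in which they finish. Iteration $n$ works on the view
$$\tilde z^n=z^{n-1}-\sum_{v\in U_n}a_v\mathbf 1_{i_v},$$
where $U_n$ contains the earlier updates of other cores that it has not read. Updates too distant to affect the core count as read.

The core scans a set of its own coordinates, which in DICOD is all of them. It selects the coordinate $i_n$ whose step is largest in the original scaling, and sets
$$a_n=\delta_{i_n}(\tilde z^n),\qquad z^n=z^{n-1}+a_n\mathbf 1_{i_n}.$$
Thus $|\delta_i(\tilde z^n)|\le|a_n|/\nu$ for every scanned $i$. An *update* is an iteration with $a_n\ne0$. The stopping tolerance is set to zero, and a locally optimal core performs null iterations.

**Interferences.** Two updates $v<n$ *interfere* if $v\in U_n$ and $G_{i_vi_n}\neq0$. We then write both $v\sim n$ and $n\sim v$. The *load* of an update is
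$$\mathrm{load}(n)=\sum_{v\sim n}|G_{i_vi_n}| .$$
An update that interferes with at most $\Delta$ others has load at most $\mu\Delta$.

### 2.3 DICOD with Acknowledgements (AckDICOD)

The classical stop-and-wait rule bounds the load whatever the delays. Along each axis, split a cube into its first $W-1$ positions, its last $W-1$ positions, and the rest. This gives at most $3^d$ *zones* per core. The *recipients* of a zone are the other cores that own a position at distance less than $W$ from it. Channels preserve the order of messages. Each core repeats the following steps.

1. Read the pending messages, and acknowledge each update read.
2. Scan the zones whose last update, if any, has been acknowledged by all their recipients.
3. Apply the greedy step among the scanned coordinates, and send it to the recipients of its zone.

The step factors are computed once from the dictionary:
$$\kappa_i=\sum_{\text{zones }Y\text{ of other cores}}\ \max_{j\in Y}|G_{ij}|\le9^d,\qquad \gamma_i=\min\Big(1,\frac4{3+2\kappa_i}\Big).$$
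The central zone is always scanned and takes full steps. Neighbors may still update overlapping coordinates simultaneously, and no parameter depends on the delays.

### 2.4 Discussion

Dhillon et al. (2011) and Karimireddy et al. (2019) give bounds $O(R_1^2/n)$ after $n$ sequential greedy steps, where $R_1$ bounds the $\ell_1$ distance to a solution. The closest result to ours is that of Scherrer et al. (2012). For synchronous greedy updates on $M$ blocks, under a spectral condition on the correlations between blocks, they obtain $O(R_1^2/t)$ after $t$ rounds.

When the solution has a positive density of coefficients of order one, $R_1$ is of order $|\Omega|$, and this bound does not improve with $M$. Their argument passes through a smaller mixed norm, but does not bound it along the iterates. The difficulty is that a bound on the total cost allows the whole $\ell_1$ mass to gather on a few cores. Controlling this concentration is the main part of our proof.

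Standard analyses of asynchronous CD use random coordinates or delay-dependent step sizes (Liu and Wright, 2015; Sun et al., 2017). From that literature we take the idea of adding unread updates to the Lyapunov function. We also adapt four classical tools:

- the exponential weights of the Davies–Gaffney method (Davies, 1992);
- the growth argument of Ladyzhenskaya and Solonnikov (1980);
- the error-bound proof of linear convergence of Luo and Tseng (1992);
- the use of delays to exploit sign patterns, due to Chazan and Miranker (1969).

## 3. Guarantees for DICOD

**Convergence.** We first record the effect of the acknowledgements.

**Proposition 1.** *In every execution of AckDICOD, $\mathrm{load}(n)\le\kappa_{i_n}\le2/\gamma_{i_n}-3/2$.*

The proof is in Appendix A. The next theorem covers both algorithms.

**Theorem 1.** *Assume the following.*

**(A1)** *There is $\eta>0$ such that $\gamma_i\in[\eta,1]$ for all $i$, and every update has $\mathrm{load}(n)\le2/\gamma_{i_n}-1-\eta$. For DICOD, this reads $\mathrm{load}(n)\le1-\eta$.*

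**(A2)** *The iterations can be grouped into consecutive rounds $1,2,\dots$ such that, in each round, every coordinate is scanned and every core makes at most $b$ updates. An iteration of round $t$ has read all updates of rounds up to $t-2$.*

*Let $z(t)$ be the iterate at the end of round $t$.*

*(a) In every dimension, $z^n$ converges to a minimizer of $E$, and $z(t)$ converges geometrically, with constants that depend on the instance and the execution.*

*(b) For $d\in\{1,2\}$, there is a constant $C$, depending only on $K,W,B,\nu,\eta,b$, such that*
$$\frac{E(z(t))-E^*}{|\Omega|}\le C\,\frac St\qquad\text{for all }t\ge1 .$$
*Moreover, for $t\ge S$, the average of $g_{z(t)}$ over any cube of side $\lceil\ell+\sqrt t\,\rceil$ is at most $CS/t$.*

*(c) For $d=1$ and $t\ge\ell^2$, the error $\max_\omega\|(Az(t)-Az^*)[\omega]\|$ and all steps of round $t+1$ have magnitude at most $C(\ell^2/t)^{1/4}$.*

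Hypothesis (A1) holds for DICOD whenever $\mu\Delta<1$. The case analyzed by Moreau et al. is $\Delta=1$, where this condition follows from H1. On an image, cores working in lock-step have $\Delta\le3$, so $\mu<1/3$ suffices.

For AckDICOD, Proposition 1 gives (A1) for **every dictionary**, with $\eta=4/(3+2\cdot9^d)$. In dimension one, $\kappa_i\le\mu$, so under H1 one may also keep full steps everywhere and take $\eta=1-\mu$.

Hypothesis (A2) follows from H2 and H3, with $b$ proportional to the constant in H2. It also allows much longer delays. If iterations last between $1$ and $\tau$ time units and messages take at most $\tau$, both algorithms satisfy it with $b=O(\tau)$, for any $M$.

By (c), in dimension one, the steps of all cores stay below $\epsilon$ after $O(\ell^2/\epsilon^4)$ rounds, however long the signal is.

*Proof sketch for Theorem 1.* The full proof is in Appendices A to C. We first show that $z^*$ and $r^*$ are bounded at each position. Otherwise, their energy would grow cubically with the radius of a ball, while the data supply at most quadratic growth. It follows that a code can be large only near places where its excess cost is large.

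We then follow the excess cost under a weight of width $\ell+\sqrt t$. It decreases at a speed limited by the largest excess cost held by one core. A first estimate bounds this quantity by $O(t)$, which gives a slow polynomial decay. That decay improves the estimate to $o(t)$, and a second pass gives the rate $1/t$. ∎

**Speedup.** As in Moreau et al., an iteration takes time proportional to the number of coordinates scanned, and initialization is not counted. We take cores of equal speed, each performing $b$ iterations per round.

**Corollary 1.** *Let $d\le2$, assume (A1) and (A2), and suppose that $E(0)-E^*\ge\sigma|\Omega|$. For $0<\epsilon\le1/2$, consider the time needed to reach $E(z)-E^*\le\epsilon\,(E(0)-E^*)$. The time of sequential greedy CD divided by that of DICOD is at least*
$$c\,\sigma^2\epsilon\,M^2,$$
*where $c>0$ depends only on $K,W,B,\nu,\eta,b$.*

The proof is in Appendix D. This holds up to $M=|\Omega|/(2W)^d$, with no assumption on where the updates occur. In comparison, the bound of Moreau et al. is $M^2\big(1-2\alpha^2M^2(1+2\alpha^2M^2)^{M/2-1}\big)$, where $\alpha$ is $W$ divided by the signal length. It becomes negative as $M$ grows with $\alpha M$ fixed.

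As they observe, one factor $M$ comes from the cheaper scans. Theorem 1 also quantifies this gain on a single processor. Cyclic locally greedy CD (Moreau and Gramfort, 2019) is an execution without interference, with $\ell=2W$ and $b=1$. It therefore reaches excess cost $\epsilon$ per sample in $O(|\Omega|/\epsilon)$ operations.

## 4. Worst-Case Results

**Tightness of the rate.** The dependence on $S$ and $t$ in Theorem 1(b) is the true worst case for DICOD.

**Proposition 2.** *For every $\Omega$ as above and every $t\ge S$, there is an instance with $K=2$, $W=1$, $B\le3$ and $\nu=\eta=b=1$ on which $E(z(t))-E^*\ge|\Omega|S/(256\,t)$.*

**Tightness of the threshold.** The condition $\mu\Delta<1$ is exact for every $\Delta$, even with two cores.

**Theorem 2.** *Consider DICOD with $d=1$ and $M=2$, and executions satisfying (A2) in which each update interferes with at most $\Delta$ others.*

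*(a) For every $\Delta\ge1$, there is an instance with $\mu=1/\Delta$ on which such an execution cycles without converging.*

*(b) For every $\Delta\ge2$ and $1/\Delta<\mu<1/\sqrt{\Delta(\Delta-1)}$, there is an instance satisfying H1 on which the cost of such an execution grows exponentially.*

Both results are proved in Appendix E, which also shows that $1/3$ is the exact threshold for lock-step updates on images.

For $\Delta=2$, the execution in (b) uses cores of equal speed and instantaneous messages. Their iterations are offset by half a period, so each update overlaps two updates of the other core. Hence H1–H3, read literally, do not imply convergence. Hypothesis H3 must be understood as $\Delta=1$, which is how the original proof uses it.

## 5. Conclusion

For signals and images of bounded amplitude, the number of rounds that DICOD needs to reach a given accuracy per sample is governed by the size of one core's domain. This holds below an exact interference threshold, and acknowledgements extend it to all dictionaries.

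We have not optimized the constants, which may be large. The lower bound concerns DICOD and does not apply to accelerated methods. For $d\ge3$ we prove convergence, but the size-independent $1/t$ rate remains open.

---

# Supplementary Material

Unless stated otherwise, $C$ and $c$, with or without subscripts, are positive constants depending only on $d,K,W,B,\nu,\eta,b$.

## A. Weighted Cost Updates

**Proof of Proposition 1.** It suffices to show that an update $n$ of core $m'$ interferes with at most one update from each zone of another core $m$. Suppose that it interferes with two such updates $v<v'$. Then $m'$ is a recipient of their zone, and $n$ is sent to $m$.

Since $v\sim n$, core $m'$ had not read $v$ when it computed $n$. It therefore sent $n$ before acknowledging $v$. Core $m$ read this acknowledgement before computing $v'$, so it had also read $n$. This contradicts $v'\sim n$. ∎

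A weight $w:\mathbb Z^d\to(0,\infty)$ is *$\xi$-slow* if $w(\omega)\le \exp(\xi|\omega-\omega'|)\,w(\omega')$ for all $\omega,\omega'$. We always take $0\le\xi\le1/\ell$, so that $w$ varies by a bounded factor over adjacent cubes. Write $w_i=w(\omega_i)$, and let $\|y\|_{(i)}$ be the norm of a signal $y$ on the window of column $i$.

On that window, $|w(\omega)-w_i|\le C\xi w_i$. Hence, for any code $x$,
$$\Big|\sum_iw_ix_i(A^\top y)_i-\langle wy,Ax\rangle\Big|\le C\xi\sum_iw_i|x_i|\,\|y\|_{(i)}.\tag{2}$$

Let $\theta_m(z)$ be the largest $|\delta_i(z)|$ on core $m$, and let $\bar w_m=\max_{\Omega_m}w$. Define
$$V=\sum_{\omega\in\Omega}w(\omega),\qquad H=\sum_\omega w(\omega)g_z(\omega),\qquad\Theta=\sum_m\bar w_m\theta_m^2,\qquad J(t)=\sum_{n\in\text{round }t}w_{i_n}a_n^2 .$$
The interferences still pending after iteration $n$ are accounted for by
$$\Pi^n=\frac12\sum_{v\le n}w_{i_v}a_v^2\sum_{n'>n,\ n'\sim v}|G_{i_vi_{n'}}| .$$
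We write $H(t)$, $\Theta(t)$, $\Pi(t)$ for the values at the end of round $t$, and set $\Phi=H+\Pi$.

**Lemma 1.** *There are constants $c_0,C_0$ such that, for every $\xi$-slow weight with $\xi\le c_0$,*
$$\Phi(t+1)\le(1+C_0\xi^2)\,\Phi(t)-\tfrac\eta4J(t+1)\qquad(t\ge0),\tag{3}$$
$$\Pi(t)+\Theta(t)\le C\big(J(t)+J(t+1)\big)\qquad(t\ge1).\tag{4}$$

*Proof.* Consider an update $n$, with $i=i_n$ and $a=a_n$. We have
$$u_i(\tilde z^n)=u_i(z^{n-1})+\sum_{v<n,\,v\sim n}G_{ii_v}a_v .$$
By (1), the penalty increases by at most $a\,(u_i(\tilde z^n)-a/\gamma_i)$. The quadratic term changes by $-a\,u_i(z^{n-1})+a^2/2$. Thus
$$E(z^n)-E(z^{n-1})\le-\Big(\frac1{\gamma_i}-\frac12\Big)a^2+\sum_{v<n,\,v\sim n}|G_{ii_v}|\,|a|\,|a_v| .$$

The update changes only $h_i$ and the values of $e$ on the window of $i$. The change in $H$ is therefore at most
$$w_i\big(E(z^n)-E(z^{n-1})\big)+C\xi w_i\big(|a|\,\|e^{n-1}\|_{(i)}+a^2\big),$$
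where $e^{n-1}$ is the value of $e$ at $z^{n-1}$. For $v\sim n$, the two positions are within distance $W$, so
$$w_i|a||a_v|\le\tfrac12w_{i_v}a_v^2+\tfrac12(1+C\xi)w_ia^2 .$$
The terms in $a_v^2$ cancel those removed from $\Pi$. By (A1), the change in $H+\Pi$ is at most
$$-\Big(\frac\eta2-C\xi\Big)w_ia^2+C\xi w_i|a|\,\|e^{n-1}\|_{(i)}\le-\frac\eta3w_ia^2+C\xi^2w_i\|e^{n-1}\|_{(i)}^2,$$
provided that $c_0$ is small.

During round $t+1$, any window meets the windows of at most $3^db$ updates. Comparing $e^{n-1}$ with its value at the start of the round gives
$$\sum_{n}w_{i_n}\|e^{n-1}\|^2_{(i_n)}\le C\big(H(t)+J(t+1)\big),$$
where the sum is over the updates of this round. Summing the changes in $H+\Pi$, and decreasing $c_0$ if needed, proves (3).

By (A2), only updates of round $t$ contribute to $\Pi(t)$, so $\Pi(t)\le CJ(t)$.

Each coordinate $i$ of core $m$ is scanned at some iteration $n$ of round $t+1$, where $|\delta_i(\tilde z^n)|\le|a_n|/\nu$. The view $\tilde z^n$ differs from $z(t)$ only by updates of rounds $t$ and $t+1$. The map $\delta_i$ is $C$-Lipschitz and depends only on coordinates within distance $W$. Hence $\theta_m(z(t))\le C\sum_v|a_v|$, where $v$ ranges over the at most $2\cdot3^db$ updates of these two rounds in $\Omega_m$ and the adjacent cubes. Squaring, weighting and summing proves (4). ∎

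## B. Local Estimates

Throughout this appendix, $d\le2$.

**Lemma 2.** *Every minimizer satisfies $|z_i^*|\le C$ and $\|r^*[\omega]\|\le C$ for all $i$ and $\omega$.*

*Proof.* Fix a center $\omega_0$. Let $\chi$ be the indicator of $\{|\omega-\omega_0|\le R\}$, and set
$$F(R)=\|\chi r^*\|^2+\sum_i\chi(\omega_i)\lambda_i|z_i^*| .$$
By optimality, the last sum equals $\langle r^*,A(\chi z^*)\rangle$. We compare it with $\langle\chi r^*,Az^*\rangle=\langle\chi r^*,X-r^*\rangle$.

The difference involves only pairs $(\omega,\omega_i)$ at distance less than $W$ on which $\chi$ takes different values. Both points then lie in the shell $R-W<|\cdot-\omega_0|\le R+W$. The difference is at most the $\ell_1$ norm of $z^*$ on this shell times the Euclidean norm of $r^*$ on it. Using $\langle\chi r^*,X\rangle\le\frac12\|\chi r^*\|^2+\frac12\|\chi X\|^2$, we obtain, for $R\ge W$,
$$F(R)\le B^2(2R+1)^d+2\big(F(R+W)-F(R-W)\big)^{3/2}.$$
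Put $f_j=F(2jW)$ and take $R=(2j+1)W$. Since $d\le2$,
$$f_j\le C_1(j+1)^2+2(f_{j+1}-f_j)^{3/2}.$$

Choose a constant $Y\ge1$ such that $(Y+j/10)^3\ge2C_1(j+1)^2$ for all $j\ge0$. Suppose that $y=f_j^{1/3}\ge Y+j/10$. Then
$$f_{j+1}\ge f_j+(f_j/4)^{2/3}\ge y^3+y^2/3\ge(y+1/10)^3 .$$
By induction, $f_0\ge Y^3$ would force $f_j\to\infty$. This is impossible, because $r^*$ and $z^*$ have finite support. Hence $F(0)<Y^3$ for every center. ∎

The next lemma bounds an arbitrary code by its nearby excess cost.

**Lemma 3.** *There is a constant $\xi_0\in(0,1]$ such that every code $z$ satisfies*
$$|z_i|\le C\big(1+\hat g_z(\omega_i)\big),\qquad\text{where}\quad\hat g_z(\omega)=\sum_{\omega'}\exp(-\xi_0|\omega-\omega'|)\,g_z(\omega').$$

*Proof.* Take $w(\omega)=\exp(-\xi_0|\omega-\omega_i|)$. Inequality (2) involves only single windows, so it holds for any slope at most one. Together with Lemma 2, it gives
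$$\sum_jw_j\lambda_j|z_j|=\sum_jw_jh_j+\sum_jw_jz_ju_j^*\le\sum_jw_jh_j+\langle wr^*,Az\rangle+C\xi_0\sum_jw_j|z_j| .$$
Choose $\xi_0$ with $C\xi_0\le1/2$, and absorb the last term using $\lambda_j\ge1$. Since $Az=X-r^*-e$, Lemma 2 also gives
$$\langle wr^*,Az\rangle\le C\sum_\omega w(\omega)\big(1+\|e[\omega]\|^2\big).$$
The result follows because $w_i=1$ and $\sum_\omega w(\omega)\le C$. ∎

We measure the concentration of the excess cost by
$$\Xi(z)=\max_m\sum_{\omega\in\Omega_m}\hat g_z(\omega).$$
For a $\xi$-slow weight with $\xi\le\xi_0/2$, exchanging the sums gives
$$\sum_\omega w(\omega)\hat g_z(\omega)\le CH.\tag{5}$$

**Lemma 4.** *There is a constant $c_1$ with the following property. If $w$ is $\xi$-slow, $\xi\le\min(\xi_0/2,1/\ell)$ and $\xi^2\,\Xi(z)\le c_1$, then*
$$H\le C\big(\sqrt{SV\Theta}+\Xi\,\Theta+\xi^2V\big).$$

*Proof.* Let $p_i=u_i-\delta_i/\gamma_i$. By (1), $|p_i|\le\lambda_i$ and $p_i(z_i+\delta_i)=\lambda_i|z_i+\delta_i|$. It follows that
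$$\lambda_i|z_i|-p_iz_i\le2\lambda_i|\delta_i|,\qquad(p_i-u_i^*)z_i^*\le0 .$$
Hence $h_i\le2\lambda_i|\delta_i|+(p_i-u_i^*)(z_i-z_i^*)$, which gives
$$h_i+(u_i-u_i^*)(z_i^*-z_i)\le C|\delta_i|\big(1+|z_i-z_i^*|\big).$$
Multiply by $w_i$ and sum. Apply (2) with $y=e$ and $x=z^*-z$, for which $Ax=e$ and $A^\top y=u-u^*$. By Lemmas 2 and 3,
$$H\le C\sum_iw_i\big(|\delta_i|+\xi\|e\|_{(i)}\big)\big(1+\hat g_z(\omega_i)\big).$$

We bound the four resulting sums.

- Since $\sum_m\bar w_m\le CV/S$, the Cauchy–Schwarz inequality gives $\sum_iw_i|\delta_i|\le KS\sum_m\bar w_m\theta_m\le C\sqrt{SV\Theta}$.
- On core $m$, $|\delta_i|\le\varepsilon+\theta_m^2/\varepsilon$ for any $\varepsilon>0$. By (5), $\sum_iw_i|\delta_i|\hat g_z(\omega_i)\le C\varepsilon H+K\,\Xi\,\Theta/\varepsilon$.
- By Cauchy–Schwarz, $\xi\sum_iw_i\|e\|_{(i)}\le C\xi\sqrt{VH}\le\varepsilon H+C\xi^2V/\varepsilon$.
- Since $\|e\|_{(i)}^2\le C\hat g_z(\omega_i)\le C\,\Xi$, inequality (5) gives $\xi\sum_iw_i\|e\|_{(i)}\hat g_z(\omega_i)\le C\sqrt{c_1}\,H$.

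For small constants $\varepsilon$ and $c_1$, the multiples of $H$ are absorbed in the left-hand side. ∎

## C. Proof of Convergence (Theorem 1)

### C.1 The size-independent rate

Let $d\le2$, and write $\Xi(t)=\Xi(z(t))$. For an integer horizon $N\ge S$ and a center $\omega_0\in\mathbb Z^d$, we use the weight
$$w(\omega)=\exp(-\xi|\omega-\omega_0|),\qquad\xi=\frac{c_2}{\ell+\sqrt N},$$
with a constant $c_2\le\min(c_0,\xi_0/2)$. Then $\xi\ell\le1$ and $\xi^2N\le1$. Because $d\le2$ and $N\ge\ell^d$,
$$V\le C(\ell+\sqrt N)^d\le CN.\tag{6}$$

**Step 1: a first bound on concentration.** By Lemma 2, $\Phi(0)=\frac12\sum_\omega w(\omega)\|(Az^*)[\omega]\|^2\le CV$. Inequality (3) then gives $\Phi(t)\le CV$ for $t\le N$.

Choose the center in a cube that attains $\Xi(N)$. The weight is bounded below on that cube, so (5) gives
$$\Xi(N)\le C\sup_{\omega_0}\Phi(N).\tag{7}$$
Thus $\Xi(N)\le C_2N$ for every $N\ge S$.

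This conclusion does not involve the weight. We fix $C_2$, and then decrease $c_2$ so that $c_2^2C_2\le c_1$. Lemma 4 now applies to $z(t)$ for all $S\le t\le N$.

**Step 2: a recursion.** Set $\Psi(t)=(1+C_0\xi^2)^{-t}\Phi(t)$. On $[0,N]$ we have $\Psi\le\Phi\le C\Psi$, and (3) gives $\Psi(t)-\Psi(t+1)\ge cJ(t+1)$.

Let $p\ge S$ be an integer with $3p\le N$, and put $\Lambda=\Psi(p)-\Psi(3p)$. The rounds $p+1,\dots,3p$ form $p$ disjoint consecutive pairs. One of these pairs satisfies $J(t)+J(t+1)\le C\Lambda/p$. At this time $t$, Lemma 4 and (4) give
$$\Psi(3p)\le\Phi(t)\le C\Big(\sqrt{\frac{SV\Lambda}p}+\frac{1+\Xi(t)}p\,\Lambda+\xi^2V\Big).$$
Apply Young's inequality to the first term, and use $\xi^2\le1/N\le S/p$. We get $\Psi(3p)\le\beta_p\Lambda+CSV/p$, with
$$\beta_p=\frac1{10}+C\max_{p<t<3p}\frac{1+\Xi(t)}p .$$
For $p_k=3^kS$ and $p_{k+1}\le N$, this reads
$$\Psi(p_{k+1})\le\frac{\beta_{p_k}}{1+\beta_{p_k}}\,\Psi(p_k)+CV3^{-k}.\tag{8}$$

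**Step 3: slow decay.** By Step 1, $\beta_p\le C$. The factor in (8) is thus at most a constant $q\in[1/2,1)$, and induction gives $\Psi(p_k)\le CVq^k$. Taking the largest $k$ with $p_k\le N$, we obtain
$$\Phi(N)\le CV(S/N)^{\zeta},\qquad\zeta=\log_3(1/q)\in(0,1).$$
This holds for every center and every horizon. By (6) and (7),
$$1+\Xi(t)\le C\,t\,(S/t)^\zeta\qquad\text{for all }t\ge S.$$

**Step 4: the rate $1/t$.** Step 3 gives $\beta_{p_k}\le1/10+C3^{-k\zeta}$. There is thus a constant $k_0$ such that the factor in (8) is at most $1/6$ for $k\ge k_0$. For these $k$,
$$3^{k+1}\Psi(p_{k+1})\le\tfrac12\,3^k\Psi(p_k)+CV .$$
For $k\le k_0$, Step 1 gives $3^k\Psi(p_k)\le CV$. Hence $3^k\Psi(p_k)\le CV$ whenever $p_k\le N$, and
$$\Phi(N)\le CV\,\frac SN.\tag{9}$$

**Proof of (b).** Take the center in a given cube of side $\lceil\ell+\sqrt N\rceil$. The weight is bounded below on this cube, so (6) and (9) give the local bound.

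For the global bound, sum the inequality $H(N)\le CVS/N$ over all centers $\omega_0\in\mathbb Z^d$. The factor $\sum_{\omega_0}\exp(-\xi|\omega-\omega_0|)$ is independent of $\omega$ and cancels. This leaves $E(z(N))-E^*\le C|\Omega|S/N$.

For $t<S$, inequality (3) with $w\equiv1$ and $\xi=0$ gives $E(z(t))\le E(0)\le C|\Omega|$, which suffices.

**Proof of (c).** For $d=1$ and $N\ge\ell^2$, inequalities (6) and (9) give $\Phi(N)\le C\ell/\sqrt N$. We have $\frac12\|e[\omega_0]\|^2\le\Phi(N)$. By (3), an update at $\omega_0$ in round $N+1$ satisfies $a_n^2\le J(N+1)\le C\Phi(N)$. The center is arbitrary, so (c) follows. ∎

### C.2 Convergence of the iterates

Here $d$ is arbitrary, $w\equiv1$, and constants may depend on the instance. By (3), $E(z(t))\le E(0)$ and $\sum_tJ(t)<\infty$. By (4), $\delta(z(t))\to0$. The iterates are bounded, and by (1) every cluster point is a minimizer. Thus $E(z(t))\to E^*$ and $u(z(t))\to u^*$. By (A2), $u(\tilde z^n)\to u^*$ as well.

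We claim that every $h_i$ is eventually zero. If $i$ is updated finitely often, then $h_i$ is eventually constant and tends to zero. Otherwise, consider an update $n$ of $i$ with $z_i^n\ne0$. By (1),
$$\lambda_i\,\mathrm{sign}(z_i^n)=u_i(\tilde z^n)-a_n/\gamma_i .$$
The right-hand side tends to $u_i^*$, and the left-hand side takes only two values. It therefore equals $u_i^*$ for large $n$, which gives $h_i=0$. An update with $z_i^n=0$ also gives $h_i=0$. This proves the claim, and so $E(z(t))-E^*=\frac12\|A(z(t)-z^*)\|^2$ for large $t$ and every minimizer $z^*$.

We use the error bound for a quadratic plus a polyhedral function (Tseng and Yun, 2009, Theorem 4). It provides $C,\varepsilon>0$ such that
$$\mathrm{dist}(z,\arg\min E)\le C\|\delta^{1}(z)\|\quad\text{whenever }E(z)\le E(0)\text{ and }\|\delta^1(z)\|\le\varepsilon,$$
where $\delta^1$ is the vector of steps with all $\gamma_i=1$. The definition of $\mathrm{Sh}$ gives $|\delta_i|\ge\gamma_i|\delta_i^1|$. With (3) and (4), we get for large $t$
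$$\Phi(t+1)\le\Phi(t)\le C\big(J(t)+J(t+1)\big)\le C\big(\Phi(t-1)-\Phi(t+1)\big).$$
Thus $\Phi$ and $J$ decay geometrically. The total length of the steps in round $t$ is at most $\sqrt{bMJ(t)}$, which proves (a). ∎

## D. Proof of the Speedup (Corollary 1)

A code with $s$ nonzero entries changes the residual on at most $sW^d$ positions, so $E(z)\ge E(0)-sW^dB^2/2$. Reaching the target requires a decrease of at least $\sigma|\Omega|/2$, and hence at least $\sigma|\Omega|/(W^dB^2)$ updates. Sequential greedy CD scans $K|\Omega|$ coordinates per update, so its time is at least $c\,\sigma|\Omega|^2$.

By Theorem 1(b), DICOD reaches the target within $CS/(\sigma\epsilon)$ rounds, each taking time $O(bKS)$. The ratio of the two times is at least $c\,\sigma^2\epsilon\,(|\Omega|/S)^2=c\,\sigma^2\epsilon M^2$. ∎

## E. Proofs of the Worst-Case Results

### E.1 Proof of Proposition 2

Take $W=1$, $\lambda=1$, and two unit patterns with inner product $\rho=1-S/(4t)$. At each position, set $X[\omega]=2(\boldsymbol D_1+\boldsymbol D_2)/(1+\rho)$, which has norm less than $3$. Each core performs one iteration per round. Positions do not interact, and both optimal coefficients equal $1/(1+\rho)$.

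At a given position, the updates alternate between the two coefficients, and each is set to one minus $\rho$ times the other. After $k\ge1$ updates, the excess cost there is
$$\frac{(1-\rho^2)\,\rho^{2(k-1)}}{2(1+\rho)^2},$$
and it is larger for $k=0$. After $t$ rounds, at least half of the positions have $k\le2t/S$. Since $\rho^{4t/S}\ge1/4$ and $1-\rho^2\ge S/(4t)$, each of them contributes at least $S/(128t)$. ∎

### E.2 Proof of Theorem 2

Let $(\phi_k)_{k=1}^\Delta$ and $(\psi_k)_{k=1}^\Delta$ be two orthonormal families in $\mathbb R^{2\Delta}$. Take $W=2$, the patterns $(0,\phi_k)$ and $(\psi_k,0)$, and a signal supported on the first position of core 2.

Core 1 acts on this sample through the $\phi_k$, and core 2 through the $\psi_k$. All other columns are supported on other samples, so their coefficients remain zero. We may therefore treat $X$ as one vector. Patterns at different positions have correlation $0$ or $\langle\phi_k,\psi_l\rangle$. In this proof we do not rescale amplitudes by $\lambda$.

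**Part (a).** Choose $\langle\phi_k,\psi_l\rangle=1/\Delta$ for all $k,l$. This is possible because the matrix of these products has norm one. Then $\sum_k\phi_k=\sum_k\psi_k$, and we set $X=(1+\lambda)\sum_k\phi_k$.

Let each core make $\Delta$ updates before messages are delivered. All $2\Delta$ coefficients become $1$. After delivery, the target of each coefficient is $\mathrm{Sh}(\lambda,\lambda)=0$. The next $\Delta$ updates of each core restore $z=0$, and the cycle repeats.

For images, take four unit vectors with pairwise inner product $1/3$. Place them in $2\times2$ patterns with one nonzero pixel each, so that the four cores at a corner act on the same pixel. If $X$ has inner product $1+\lambda$ with each vector, lock-step updates alternate between all zeros and all ones.

**Part (b): dictionary and schedule.** From now on, $s$ and $t$ count the updates of cores 1 and 2. Extend the indices by $\phi_{s+\Delta}=-\phi_s$ and $\psi_{t+\Delta}=-\psi_t$, and require
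$$\langle\phi_s,\psi_t\rangle=\mu\qquad\text{for }0\le s-t<\Delta .$$
The matrix of these products is $\mu(I+R+\dots+R^{\Delta-1})=2\mu(I-R)^{-1}$, where $R$ is the signed cyclic shift with $R^\Delta=-I$. Its norm is $\mu/\sin(\pi/2\Delta)\le\mu\Delta/\sqrt2<1$. Thus such vectors exist and are linearly independent.

Each iteration lasts one time unit and reads messages at its start. Core 1 finishes its iterations at times $s-1/2$, and core 2 at times $t$. Messages from core 1 are instantaneous, and those from core 2 take time $\Delta-2$.

Update $t$ of core 2 has then read the updates $s\le t-1$, and update $s$ of core 1 has read the updates $t\le s-\Delta$. Two updates interfere exactly when $0\le s-t<\Delta$, and (A2) holds.

**The trajectory for $\lambda=0$.** Suppose for now that update $s$ of core 1 acts along $\phi_s$, and update $t$ of core 2 along $\psi_t$. Write
$$Az-X=\sum x_s\phi_s+\sum y_t\psi_t,$$
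where each sum runs over the $\Delta$ latest indices. We define $X$ through the initial values
$$x_s=\varepsilon-(2\mu+\varepsilon)s\quad(1-\Delta\le s\le0),\qquad y_{1-\Delta}=\Delta,\qquad y_t=1\quad(2-\Delta\le t\le0).$$
Exact minimization on the views gives $x_s=\mu(2s-1)$ for $1\le s\le\Delta$, and
$$x_s=\mu\sum_{t=s-2\Delta+1}^{s-\Delta}y_t\quad(s\ge\Delta),\qquad y_t=\mu\sum_{s=t-\Delta}^{t-1}x_s\quad(t\ge1).\tag{10}$$
As $\varepsilon\to0$, $y_1$ tends to $\mu^2\Delta(\Delta-1)<1$. Fix $\varepsilon>0$ such that $y_1<1$.

Since $\mu\Delta>1$, there is $\rho>1$ with
$$\mu^2\sum_{j=1}^\Delta\rho^{-j}\sum_{j=\Delta}^{2\Delta-1}\rho^{-j}=1 .$$
Thus (10) has a positive solution proportional to $\rho^k$. The recurrence preserves order and the initial values are positive, so $x_k$ and $y_k$ lie between two positive multiples of $\rho^k$.

**The greedy rule follows this order.** At update $s$ of core 1, let $\sigma_j$ be the step proposed along $\phi_{s+j}$, for $0\le j<\Delta$. Define $\sigma_j$ in the same way at update $t$ of core 2.

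For $s\le\Delta$, the nonzero steps are $x_{k-\Delta}+x_k$ with $s\le k\le\Delta$. They are positive and strictly decreasing in $k$, so $\phi_s$ is selected.

In all other cases, positivity gives $\sigma_0+\sigma_j\ge x_{s-\Delta}$ on core 1 and $\sigma_0+\sigma_j\ge y_{t-\Delta}$ on core 2. The correlations of two consecutive candidates with the other core differ in a single sign, so
$$\sigma_j-\sigma_{j+1}=\begin{cases}2\mu\,y_{k-\Delta+1}-(x_{k+1}-x_k),&k=s+j-\Delta\quad\text{(core 1)},\\ 2\mu\,x_k-(y_{k+1}-y_k),&k=t+j-\Delta\quad\text{(core 2)}.\end{cases}$$

- On core 2, this is positive for $k\le0$, because $y_{k+1}\le y_k$. For $k\ge1$, it equals $\mu(x_k+x_{k-\Delta})$.
- On core 1, it is zero for $1\le k<\Delta$. For $k\ge\Delta$, it equals $\mu(y_{k-\Delta+1}+y_{k-2\Delta+1})$.

Hence $\sigma_0-|\sigma_j|$ is at least a fixed fraction of $\sigma_0$ for $j\ge1$, except for ties among $\phi_s,\dots,\phi_{2\Delta}$ when $\Delta<s<2\Delta$.

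To remove these ties, multiply the pattern $(0,\phi_k)$ by $1+k\varepsilon'$, with $\varepsilon'>0$ small. This changes neither $\mu$ nor the normalized trajectory. The greedy rule now divides the corresponding step by $1+k\varepsilon'$, which breaks each tie in favor of $\phi_s$ and preserves the other comparisons. At its $k$-th update, each core thus selects the claimed coordinate with a margin of order $\rho^k$.

**Positive $\lambda$.** Keep the same order of updates. Soft-thresholding changes each new value by at most $\lambda$. The absolute deviations from the trajectory above, increased by $\lambda/(\mu\Delta-1)$, therefore satisfy (10) with $\le$ in place of equality. They are $O(\lambda\rho^k)$ uniformly in $k$, and so are the deviations of all proposed steps.

For small $\lambda>0$, every greedy choice is thus unchanged, and $x_k,y_k$ still grow like $\rho^k$. Since the $2\Delta$ vectors are linearly independent, $E\ge\frac12\|Az-X\|^2$ grows exponentially. ∎
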